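# Hitting Times Govern the Consensus Gain in Nash Equilibrium Seeking over Weight-Unbalanced Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large the consensus gain must be when $N$ players use gradient play with the standard leader-following estimator over a fixed, strongly connected digraph. The gradient gain is $g$, the pseudo-gradient is $\omega$-strongly monotone and $\theta$-Lipschitz, and $\kappa=\theta/\omega$ exceeds an absolute constant. Let $h$ be the largest mean hitting time of the random walk on the digraph. Up to absolute constants, the critical consensus gain lies between $g\kappa\theta h$ and $g\kappa\theta h\log N$. The first order is exact on every undirected graph, and the second on the directed cycle. For quadratic games, the exact order on every digraph is $g\kappa\theta$ times the Schur multiplier norm of the hitting-time matrix. The bounds extend, with a controller-dependent constant, to high-order players with unknown Lipschitz dynamics and sufficiently fast state or output feedback. With unit weights, the critical gain grows at most quadratically in $N$ on weight-balanced digraphs. It grows like $2^N$ on an unbalanced digraph whose nonzero Laplacian eigenvalues all equal 2.

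## 1. Introduction

In networked games such as electricity markets and vehicle formations, the cost of a player depends on decisions that it cannot observe. The usual remedy is to estimate these decisions by consensus and to evaluate the gradient at the estimates. Such a design converges when the consensus gain is large enough relative to the gradient gain.

Many algorithms follow this pattern. For example, [2] combined gradient play with a leader-following estimator. [3] gave a passivity-based scheme with a gain condition involving the algebraic connectivity. [4] established geometric rates in discrete time. For unbalanced digraphs, [5] weighted the analysis by the Perron eigenvector, [6] estimated that eigenvector online, and [7] allowed time-varying links.

The leader-following estimator is also used for players with physical dynamics. [8] equipped it with adaptive gains for high-order players. Deng and Luo [1], the starting point of this paper, used it for uncertain high-order nonlinear players over weight-unbalanced digraphs, and singled out the imbalance as a main obstacle.

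These results give sufficient conditions. They do not identify the network property that determines the required gain, or show whether imbalance is costly or merely harder to analyze. Lower bounds are available for decentralized optimization over digraphs [9] and for games with noisy channels [10], but they do not concern this threshold.

The objective of this paper is to bound the threshold from both sides on every digraph. The contributions are as follows.

**(i)** Let $H$ be the matrix of mean hitting times, $h$ its largest entry, and $\gamma\ge h$ its Schur multiplier norm. For $\kappa$ above an absolute constant, the critical gain satisfies
$$c\,g\kappa\theta\gamma\ \le\ \alpha^*\ \le\ C\,g\kappa\theta h\log N$$
with absolute constants $c,C>0$. The lower bound is the exact order for quadratic games on every digraph, and for general games on undirected graphs. The logarithm is necessary on the directed cycle.

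**(ii)** The upper bound comes from an input–output estimate for the estimator that does not depend on the players' dynamics. It yields a gain condition for both algorithms of [1], for orders $n\ge2$ and sufficiently fast local loops. The local gains are independent of the network and its size.

**(iii)** Imbalance can be exponentially expensive. Adding $N-2$ unit-weight links to a directed cycle raises the network factor in the critical gain from $N\log N$ to $2^N$.

Several tools are classical. Random walks have been used to study leader–follower systems [11] and noisy consensus [12]. Effective resistances are treated in [13], Schur complements of directed Laplacians in [14], and chaining in [15]. The logarithm on the cycle is that of triangular truncation [16]. The main new step is a packing bound for the players' estimates (Lemma 4).

Section 2 gives preliminaries and formulates the problem. Section 3 proves the main results. Section 4 works out three examples, and Section 5 concludes.

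## 2. Preliminaries and Formulation

### 2.1. Preliminaries

*Notations.* For vectors, $|\cdot|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Euclidean, sum and maximum norms. For matrices, $\|\cdot\|$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_F$ are the spectral, trace and Frobenius norms. $A\circ B$ is the entrywise product, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. $\mathbf 1$ is the all-ones vector and $\delta_j$ is the $j$th basis vector. $X\asymp Y$ means that $X/Y$ lies between positive absolute constants.

For a signal $z$, put
$$\|z\|_\lambda=\Big(\int_0^te^{2\lambda s}|z(s)|^2ds\Big)^{1/2},$$
where the finite horizon $t$ is arbitrary. $C_0$ denotes a constant times the norm of the initial error. This constant may depend on all the data except $t$, and may change between occurrences.

#### 2.1.1. Graph Theory

Consider a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The weight $a_{ik}$ is positive if $i$ receives information from $k\ne i$, and is zero otherwise. Let $d_i=\sum_ka_{ik}$ and $L=\operatorname{diag}(d_i)-[a_{ik}]$. Proper principal submatrices of $L$ are nonsingular M-matrices, so their inverses are nonnegative. The same holds for $L$ plus a nonzero nonnegative diagonal matrix.

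Let $\pi$ be the positive probability vector with $\pi^TL=0$, and put $\mathcal L=\operatorname{diag}(\pi)L$. The rows and columns of $\mathcal L$ sum to zero, so
$$\mathcal E(v):=v^T\mathcal Lv=\tfrac12\sum_{i,k}\pi_ia_{ik}(v_i-v_k)^2.\tag{1}$$
Let $R$ be the least constant such that $(v_i-v_k)^2\le R\,\mathcal E(v)$ for all $v,i,k$.

The random walk jumps from $i$ to $k$ at rate $a_{ik}$. Its mean time $H_{ij}$ to reach $j$ from $i$ is determined by $H_{jj}=0$ and $(LH_{\cdot j})_i=1$ for $i\ne j$. Put $h=\max H_{ij}$ and
$$\|v\|_*=\|v\|_\infty+h\|\mathcal Lv\|_1.$$
Then
$$\mathcal E(v)\le\|v\|_\infty\|\mathcal Lv\|_1\le\|v\|_*^2/(4h).\tag{2}$$

**Lemma 1.**

(i) $\mathcal LH_{\cdot j}=\pi-\delta_j$. Every $v$ can be written as $v=c\mathbf 1-H\mathcal Lv$ with $|c|\le\|v\|_*$.

(ii) The vector $\varphi^{ik}=(H_{i\cdot}-H_{k\cdot})^T$ satisfies $(\varphi^{ik})^T\mathcal Lv=v_k-v_i$ and $\mathcal E(\varphi^{ik})=H_{ik}+H_{ki}$.

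(iii) $R\ge h$. If $\mathcal L$ is symmetric, as it is for undirected graphs, then $R\le2h$.

*Proof.* The first identity holds off coordinate $j$ by definition, and at $j$ because $\mathbf 1^T\mathcal L=0$. It gives $\mathcal L(v+H\mathcal Lv)=0$, which proves (i). Subtracting two coordinates gives the first part of (ii), and $v=\varphi^{ik}$ gives the second.

Testing the definition of $R$ on $\varphi^{ik}$ yields $R\ge H_{ik}+H_{ki}$. In the symmetric case, (ii) and the Cauchy–Schwarz inequality give $R\le2h$. ∎

#### 2.1.2. Schur Multipliers

For a real matrix $Y$, let $\|Y\|_S=\max\{\|A\circ Y\|:A\text{ real},\ \|A\|\le1\}$.

**Lemma 2** (see [17]).
$$\|Y\|_S=\max_{|p|=|q|=1}\|Y\circ qp^T\|_{\rm tr}=\min\Big(\max_i|u_i|\,\max_j|v_j|\Big),$$
where the minimum is over all families of real vectors with $Y_{ij}=u_i^Tv_j$.

The results involve the two quantities
$$\gamma=\|H\|_S,\qquad \Gamma=\min\{h\log_2N,\ \sqrt{hR}\}.\tag{3}$$
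Both are at least $h$.

### 2.2. Problem Formulation

Player $i$ chooses $x_i\in\mathbb R^m$ to minimize $J_i(x_i,x_{-i})$. Write $F_i=\nabla_{x_i}J_i$ and $F=\operatorname{col}(F_1,\dots,F_N)$.

**Assumption 1.** The digraph is fixed and strongly connected.

**Assumption 2.** $F$ is $\theta$-Lipschitz, and $(x-y)^T(F(x)-F(y))\ge\omega|x-y|^2$ for all $x,y$, where $\omega>0$.

The unique Nash equilibrium $x^*$ is then the zero of $F$. A game is called *quadratic* if $F$ is affine.

Player $i$ estimates each $x_j$ by the leader-following estimator of [1, 2],
$$\dot{\hat x}^i_j=-\alpha\Big(\sum_ka_{ik}(\hat x^i_j-\hat x^k_j)+a_{ij}(\hat x^i_j-x_j)\Big),\qquad i,j\in\mathcal V.\tag{4}$$
Put $\hat F_i=F_i(x_i,\hat x^i_{-i})$, and let $\Delta=\hat F-F(x)$ be the gradient error. Gradient play with gain $g>0$ is
$$\dot x=-g\hat F.\tag{5}$$

**Definition 1.** Fix the digraph and $m,g,\omega,\theta$. The *critical gain* $\alpha^*$ is the infimum of the numbers $\bar\alpha>0$ with the following property: for every $\alpha\ge\bar\alpha$ and every game satisfying Assumption 2, all solutions of (4)–(5) satisfy $x(t)\to x^*$. Restricting to quadratic games defines $\alpha^*_{\rm q}\le\alpha^*$.

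Section 3.3 replaces (5) by the high-order players of [1],
$$x_i^{(n)}=f_i(x_i,\dots,x_i^{(n-1)})+u_i,\qquad n\ge2.\tag{6}$$

**Assumption 3.** The unknown maps $f_i$ are globally Lipschitz with a common constant $\ell$.

## 3. Main Results

This section derives a sufficient gain and a necessary gain, and then transfers both to the players (6).

### 3.1. A Sufficient Gain

Let $M_j=L+\operatorname{diag}(a_{1j},\dots,a_{Nj})$, and define
$$\psi^j(s)=e^{-M_js}\mathbf 1,\qquad T_{\cdot j}=M_j^{-1}\mathbf 1.$$
The number $T_{ij}/\alpha$ is the mean delay with which $\hat x^i_j$ follows $x_j$.

**Lemma 3.** We have $0\le T_{ij}\le4h$ and $\max_{i\ne j}T_{ij}\ge h/2$. Moreover,
$$\|\psi^j(s)\|_\infty\le2e^{-s/(8h)},\qquad\int_0^\infty e^{s/(16h)}\|\psi^j(s)\|_*\,ds\le36h.$$

*Proof.* Let $v=H_{\cdot j}+2h(\mathbf 1+\delta_j)$. For $i\ne j$, $(M_jv)_i=1+a_{ij}H_{ij}\ge1$. Also $(M_jv)_j\ge d_jh\ge1$, since the walk stays at $j$ for a mean time $1/d_j$. Hence $T_{\cdot j}\le v\le4h\mathbf 1$.

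Next, fix $j$ and let $\tau=\max_{i\ne j}T_{ij}$. Put $v_j=0$ and $v_i=T_{ij}+\tau$ for $i\ne j$. For these $i$,
$$(Lv)_i=1+a_{ij}(T_{jj}+\tau-T_{ij})\ge1.$$
Thus $H_{\cdot j}\le v\le2\tau\mathbf 1$, which proves the lower bound.

Write $\psi=\psi^j$. Both $\psi$ and $-\dot\psi=e^{-M_js}M_j\mathbf 1$ are nonnegative. Since $M_j^{-1}\mathbf 1\le4h\mathbf 1$,
$$\int_0^\infty e^{s/(8h)}\psi\,ds=\sum_{k\ge0}(8h)^{-k}M_j^{-k-1}\mathbf 1\le8h\mathbf 1.$$
Integration by parts gives $\int_0^\infty e^{s/(8h)}(-\dot\psi)\,ds\le2\cdot\mathbf 1$, and the pointwise bound follows.

Finally, $(\mathcal L\psi)_i=\pi_i(-\dot\psi_i)-\pi_ia_{ij}\psi_i$. This is a difference of two nonnegative vectors with equal sums, so $\|\mathcal L\psi\|_1\le-2\pi^T\dot\psi$. The required integral is therefore at most $32h+4h$. ∎

For points $e^1,\dots,e^N\in\mathbb R^{Nm}$, let $e_c\in\mathbb R^N$ collect their $c$th scalar coordinates, and put
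$$W^2=\sum_{c=1}^{Nm}\|e_c\|_*^2.\tag{7}$$
The next lemma says that these points pack like points in a planar region of size $W$, whatever the digraph and the dimension.

**Lemma 4.** Let $\mathcal S\subseteq\mathcal V$ have at least two elements. If the points $e^i$, $i\in\mathcal S$, have mutual distances greater than $\epsilon$, then $|\mathcal S|\epsilon^2<W^2$.

*Proof.* Let $\mathcal U=\mathcal V\setminus\mathcal S$, and define
$$P=-\mathcal L_{\mathcal{SU}}\mathcal L_{\mathcal{UU}}^{-1},\qquad K=\mathcal L_{\mathcal{SS}}+P\mathcal L_{\mathcal{US}},$$
with $K=\mathcal L$ if $\mathcal U$ is empty. The matrix $P$ is nonnegative and its columns sum to one. For every $v$,
$$Kv_{\mathcal S}=(\mathcal Lv)_{\mathcal S}+P(\mathcal Lv)_{\mathcal U}.$$
Consequently $\|Kv_{\mathcal S}\|_1\le\|\mathcal Lv\|_1$. The matrix $K$ has nonpositive off-diagonal entries, and its rows and columns sum to zero.

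For distinct $i,k\in\mathcal S$, take $v=H_{\cdot k}-H_{\cdot i}$. Then $\mathcal Lv=\delta_i-\delta_k$ and $\|v\|_\infty\le h$. Hence
$$1=(Kv_{\mathcal S})_i=\sum_{l\ne i}|K_{il}|(v_i-v_l)\le2hK_{ii}.\tag{8}$$
Using (8), the analogue of (1) for $K$, and (2), we obtain
$$\frac{|\mathcal S|\epsilon^2}{2h}<\sum_{i\ne k}|K_{ik}|\,|e^i-e^k|^2=2\sum_c(e_c)_{\mathcal S}^TK(e_c)_{\mathcal S}\le2\sum_c\|e_c\|_\infty\|\mathcal Le_c\|_1\le\frac{W^2}{2h}.\qquad∎$$

**Lemma 5.** For every $\theta$-Lipschitz map $F$ and every $x$,
$$\Big(\sum_i|F_i(x+e^i)-F_i(x)|^2\Big)^{1/2}\le\frac{5\theta\Gamma}{h}W.\tag{9}$$
If $F$ is affine, $\Gamma$ may be replaced by $\gamma$.

*Proof.* Assume $W>0$. Let $y^k=F(x+e^k)-F(x)$, with blocks $y^k_i\in\mathbb R^m$. Then $|y^k|\le\theta W$ and $|y^k-y^l|\le\theta|e^k-e^l|$.

*The logarithmic bound.* Let $J=\lceil\frac12\log_2N\rceil$. For $0\le l\le J$, choose a maximal set $\mathcal S_l$ whose points have mutual distances greater than $2^{-l}W$. By Lemma 4, $|\mathcal S_l|\le4^l$. By maximality, every point lies within $2^{-l}W$ of a point of $\mathcal S_l$.

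Give each $k\in\mathcal S_l$, $l\ge1$, a parent $k'\in\mathcal S_{l-1}$ within distance $2^{1-l}W$. For each player $i$, choose $i_J\in\mathcal S_J$ within distance $2^{-J}W$, and let $i_{l-1}$ be the parent of $i_l$. Different players use different blocks of $y^k-y^{k'}$. Therefore
$$\sum_i|y_i^{i_l}-y_i^{i_{l-1}}|^2\le\sum_{k\in\mathcal S_l}|y^k-y^{k'}|^2\le4\theta^2W^2.$$
Also $\sum_i|y^i_i-y_i^{i_J}|^2\le N4^{-J}\theta^2W^2\le\theta^2W^2$. Since $\mathcal S_0$ is a singleton, $\sum_i|y_i^{i_0}|^2\le\theta^2W^2$. The left side of (9) is thus at most $(2J+2)\theta W\le5\theta W\log_2N$.

*The resistance bound.* By the definition of $R$, (1) and (2),
$$\sum_i|y^i_i-y^1_i|^2\le R\sum_c\mathcal E(y_c)\le R\theta^2\sum_c\mathcal E(e_c)\le\frac{R}{4h}\theta^2W^2.$$
Since $R\ge h$, the left side of (9) is at most $\frac32\theta W\sqrt{R/h}$.

*The affine case.* Let $A$ be the linear part of $F$, and put $q^k=\sum_l\mathcal L_{kl}e^l$. Lemma 1(i) gives $e^i=\bar e-\sum_kH_{ik}q^k$ with $|\bar e|\le W$. By Lemma 2, $H_{ik}=u_i^Tv_k$ with $|u_i|\le1$ and $|v_k|\le\gamma$. Hence
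$$\sum_i\Big|\sum_kH_{ik}(Aq^k)_i\Big|^2\le\Big|\sum_kv_k\otimes Aq^k\Big|^2\le\theta^2\Big|\sum_kv_k\otimes q^k\Big|^2\le\theta^2\gamma^2\sum_c\|\mathcal Le_c\|_1^2.$$
The left side of (9) is therefore at most $(1+\gamma/h)\theta W$. ∎

**Remark 1.** The usual argument, as in [1], bounds the left side of (9) by $\theta$ times the norm of the stacked errors. That gives a factor $\sqrt N$ in place of $\Gamma/h$.

**Theorem 1.** Let Assumption 1 hold and let $F$ be $\theta$-Lipschitz. Suppose (4) is driven by any continuously differentiable trajectory $x$. For $0\le\lambda\le\alpha/(16h)$,
$$\|\Delta\|_\lambda\le\frac{216\,\theta\Gamma}{\alpha}\|\dot x\|_\lambda+C_0,\tag{10}$$
where $C_0$ is proportional to the initial estimation error. If $F$ is affine, $\Gamma$ may be replaced by $\gamma$.

*Proof.* Let $e^i=\hat x^i-x$. If coordinate $c$ belongs to player $j$, then $\dot e_c=-\alpha M_je_c-\mathbf 1\dot x_c$, so
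$$e_c(t)=e^{-\alpha M_jt}e_c(0)-\int_0^t\psi^j(\alpha s)\dot x_c(t-s)\,ds.$$
By Lemma 3, the first term decays at rate $\alpha/(8h)$. Lemma 3 and Young's convolution inequality then give
$$\|W\|_\lambda\le\frac{36h}{\alpha}\|\dot x\|_\lambda+C_0.\tag{11}$$
Replacing $\hat x^i_i$ by $x_i$ in $F_i$ changes it by at most $\theta|e^i_i|$, and $\sum_i|e^i_i|^2\le W^2$. Lemma 5 thus gives $|\Delta|\le6\theta(\Gamma/h)W$, and (10) follows. ∎

**Theorem 2.** Under Assumptions 1 and 2, the equilibrium of (4)–(5) is globally exponentially stable with rate $g\omega/2$ if
$$\alpha\ge1300\,g\kappa\theta\Gamma.$$
For quadratic games, $\Gamma$ may be replaced by $\gamma$.

*Proof.* Let $\xi=x-x^*$. Then $\dot\xi=-g\hat F$ and $\hat F=F(x^*+\xi)+\Delta$. Strong monotonicity gives
$$|\xi(t)|\le e^{-g\omega t}|\xi(0)|+g\int_0^te^{-g\omega(t-s)}|\Delta(s)|\,ds.$$
Hence, for $0\le\lambda\le g\omega/2$,
$$\|\xi\|_\lambda\le\frac2\omega\|\Delta\|_\lambda+C_0,\qquad\|\hat F\|_\lambda\le3\kappa\|\Delta\|_\lambda+C_0.\tag{12}$$
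Take $\lambda=g\omega/2$, which is at most $\alpha/(16h)$. Then (10) and (12) yield $\|\Delta\|_\lambda\le\frac12\|\Delta\|_\lambda+C_0$. By (11) and (12), the full error state $z$ satisfies $\|z\|_\lambda\le C_0$ on every horizon.

The vector field is globally Lipschitz. So, for $t\ge1$, $|z(t)|^2$ is at most a constant times $\int_{t-1}^t|z|^2ds$. Thus $|z(t)|\le C_0e^{-\lambda t}$. ∎

### 3.2. A Necessary Gain

The unstable game rotates in a weakly damped plane. Its action on the remaining directions is chosen so that the unequal delays feed energy into this rotation. We first compare the delays with the hitting times.

**Lemma 6.** $\|T-H\|_S\le8h$.

*Proof.* Put $\rho^j_k=\pi_ka_{kj}T_{kj}$. Since $\mathcal LT_{\cdot j}=\pi-\rho^j$, the vector $\rho^j$ is a probability vector. For $Y=T-H$ we have $\mathcal LY_{\cdot j}=\delta_j-\rho^j$. Lemma 1(ii) gives
$$Y_{ij}-Y_{1j}=\sum_k\pi_ka_{kj}T_{kj}(\varphi^{i1}_k-\varphi^{i1}_j)=u_i^Tv_j,$$
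where the vectors are indexed by pairs $(k,l)$:
$$(u_i)_{kl}=\sqrt{\pi_ka_{kl}}\,(\varphi^{i1}_k-\varphi^{i1}_l),\qquad(v_j)_{kl}=\sqrt{\pi_ka_{kl}}\,T_{kl}\,(\delta_j)_l.$$
Here $|u_i|^2=2\mathcal E(\varphi^{i1})\le4h$ and $|v_j|^2=\sum_k\rho^j_kT_{kj}\le4h$. So $[Y_{ij}-Y_{1j}]$ has Schur multiplier norm at most $4h$. The same is true of $[Y_{1j}]$, whose rows are identical. ∎

**Lemma 7.** Let $\kappa\ge4$ and $b=\theta/4$. There are orthonormal $p,q\in\mathbb R^N$ and a real matrix $B$ with $\|B\|\le1$ such that
$$\Omega=qp^T-pq^T,\qquad P=I-pp^T-qq^T,\qquad A=\omega I+b\big(\Omega+P(2I+B)P\big)$$
satisfy
$$\langle A,T\circ\Omega\rangle\ge b\gamma/580.\tag{13}$$
The map $x\mapsto Ax$ satisfies Assumption 2.

*Proof.* For any such $p,q,B$, we have $v^TAv\ge\omega|v|^2$ and $\|A\|\le\omega+3b\le\theta$. Note that $T\circ\Omega$ has zero diagonal. We compare two choices.

First take $p=\delta_i$, $q=\delta_j$ and $B=0$, where $i\ne j$ and $T_{ij}\ge h/2$. Then $\langle A,T\circ\Omega\rangle=b(T_{ij}+T_{ji})\ge bh/2$.

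For the second choice, take unit vectors $u,v$ with $\|H\circ uv^T\|_{\rm tr}=\gamma$. Let $\mathcal S$ be a uniformly random subset of $\mathcal V$. Obtain $u'$ by setting $u$ to zero outside $\mathcal S$, and $v'$ by setting $v$ to zero on $\mathcal S$. Since $H$ has zero diagonal, the mean of $H\circ u'v'^T$ is $\frac14H\circ uv^T$. Hence $\|H\circ u'v'^T\|_{\rm tr}\ge\gamma/4$ for some $\mathcal S$.

Put $q=u'/|u'|$ and $p=v'/|v'|$. Their supports are disjoint, so $H\circ qp^T$ is a block of $H\circ\Omega$. By Lemmas 2 and 6,
$$\|T\circ\Omega\|_{\rm tr}\ge\|H\circ\Omega\|_{\rm tr}-16h\ge\gamma/4-16h.$$
Choose $B$ with $\langle B,T\circ\Omega\rangle=\|T\circ\Omega\|_{\rm tr}$. Since $I-P$ has rank two,
$$\|\Omega+P(2I+B)P-(2I+B)\|_F\le7\sqrt2.$$
Also $\|T\circ\Omega\|_F\le4\sqrt2\,h$. Therefore $\langle A,T\circ\Omega\rangle\ge b(\gamma/4-72h)$.

The better choice satisfies (13), because $\max\{h/2,\ \gamma/4-72h\}\ge\gamma/580$. ∎

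**Theorem 3.** There are absolute constants $c_1,C_1>0$ and $\kappa_0\ge\max\{4,C_1/c_1\}$ with the following property. For every digraph satisfying Assumption 1, every $m$, and every $\kappa\ge\kappa_0$, there is a quadratic game satisfying Assumption 2 for which (4)–(5) has a solution with unbounded $x$ whenever
$$C_1\,g\theta\gamma\le\alpha\le c_1\,g\kappa\theta\gamma.\tag{14}$$

*Proof.* With $A$ from Lemma 7, take
$$J_i=\tfrac12A_{ii}|x_i|^2+\sum_{j\ne i}A_{ij}x_i^Tx_j.$$
The $m$ components decouple, so assume $m=1$. Rescale time so that $g=1$. All constants in this proof are absolute.

Let $\Psi(z)$ have columns $\int_0^\infty e^{-zs}\psi^j(s)\,ds$, with its diagonal then replaced by zeros. If $\operatorname{Re}s>0$ and
$$\big(sI+A-E(s)\big)v=0,\qquad E(s)=\frac s\alpha\,A\circ\Psi(s/\alpha),\tag{15}$$
then (4)–(5) has a solution with $x(t)=\operatorname{Re}(ve^{st})$.

Suppose the columns of a real matrix $Y$ satisfy $\|Y_{\cdot j}\|_*\le36h$. The affine case of Lemma 5, applied to $e^i_j=Y_{ij}v_j$, gives $\|A\circ Y\|\le180\theta\gamma$. Deleting the diagonal changes this norm by at most $36\theta h$. Applying this to real and imaginary parts, Lemma 3 gives $\|A\circ\Psi(z)\|\le Cb\gamma$ for $|z|\le1/(16h)$. On the same disc, Schwarz's lemma gives
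$$\|A\circ(\Psi(z)-\Psi(0))\|\le Cb\gamma h|z|.\tag{16}$$

Put $\eta=b\gamma/\alpha$, $s_0=\mathrm ib-\omega$ and $\zeta=(p+\mathrm iq)/\sqrt2$. Assume that $\eta\le\eta_0$ for a small absolute constant $\eta_0$. Since $h\le\gamma$, the function $E$ is analytic on $|s-s_0|\le b/2$, and there $\|E(s)\|\le C\eta b$.

The span of $\zeta$, the span of $\bar\zeta$ and the range of $P$ are orthogonal and invariant under $A$. On the first two, $sI+A$ acts as $s-s_0$ and $s-s_0+2\mathrm ib$. On the third, its Hermitian part is at least $b/2$. Its inverse on $\zeta^\perp$ therefore has norm at most $2/b$.

Eliminating $\zeta^\perp$ shows that (15) has a nonzero solution exactly when
$$s-s_0=\zeta^*E(s)\zeta+r(s),$$
where $r$ is analytic and $|r(s)|\le C\eta^2b$. By Rouché's theorem there is a root in the disc, and it satisfies $|s-s_0|\le C\eta b$. By (16), this root obeys
$$s=s_0+\frac{\mathrm ib}{\alpha}\zeta^*(A\circ\Psi(0))\zeta+O(\eta\omega+\eta^2b).$$

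For real $Y$, $\operatorname{Im}(\zeta^*Y\zeta)=-\frac12\langle Y,\Omega\rangle$. Since $\Psi(0)$ equals $T$ off the diagonal, (13) gives
$$\operatorname{Re}s\ge-\omega+\frac{\eta b}{1160}-C(\eta\omega+\eta^2b)\ge\frac{\eta b}{2400}-2\omega,$$
provided $\eta_0$ is small enough. This is positive when $19200/\kappa<\eta\le\eta_0$, which yields (14). ∎

**Corollary 1.** Under Assumption 1, for $\kappa\ge\kappa_0$,
$$\alpha^*_{\rm q}\asymp g\kappa\theta\gamma,\qquad c_1g\kappa\theta\gamma\le\alpha^*\le1300\,g\kappa\theta\min\{h\log_2N,\sqrt{hR}\}.$$
If $\mathcal L$ is symmetric, then $\alpha^*\asymp\alpha_{\rm q}^*\asymp g\kappa\theta h$.

*Proof.* Combine Theorems 2 and 3 with Lemma 1(iii). ∎

**Remark 2.** Multiplying $A$ and $\alpha$ by the same factor only rescales time. Hence every gain below the interval (14) also fails for some game with the same condition-number bound and a smaller Lipschitz constant.

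### 3.3. High-Order Nonlinear Players

Fix Hurwitz polynomials
$$\chi(s)=s^{n-1}+\sum_{l=1}^{n-1}k_ls^{l-1},\qquad o(s)=s^n+\sum_{l=1}^n\beta_ls^{n-l}.$$
The controller of [1], with its gains written as $\alpha_1=gk_1\varepsilon^{n-1}$, $\alpha_2=\nu\varepsilon^{n-1}$ and $\alpha_3=\alpha$, consists of (4) and
$$\dot y_i=\sum_{l=1}^{n-1}k_l\varepsilon^{1-l}z_{i,l}+gk_1\hat F_i,\qquad u_i=-\varepsilon^{n-1}(\dot y_i+\nu y_i).\tag{17}$$
The output-based algorithm uses the observer
$$\dot z_{i,l}=z_{i,l+1}+\beta_{l+1}(\varepsilon/\mu)^{l+1}(x_i-z_{i,0}),\qquad0\le l<n,\quad z_{i,n}=0.$$
The state-based algorithm uses $z_{i,l}=x_i^{(l)}$ and is denoted by $\mu=0$.

**Theorem 4.** Let Assumptions 1–3 hold. There are $\mu_0>0$ and $C_2\ge1$, depending only on $\chi$ and $o$, such that the following hold for $0\le\mu\le\mu_0$ and $g,\nu>0$.

(i) There is $\varepsilon_0$, independent of $N$, $m$, $\alpha$ and the digraph, such that the closed loop converges globally and exponentially to the Nash equilibrium whenever
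$$\varepsilon\ge\varepsilon_0,\qquad\alpha\ge1300\,C_2\,g\kappa\theta\Gamma.$$
The rate is at least $\lambda=\frac12\min\{\nu,g\omega\}$. For quadratic games, $\Gamma$ may be replaced by $\gamma$.

(ii) Suppose $\kappa\ge\kappa_0$, (14) holds, and $f_i=0$. Then the game of Theorem 3 has a closed-loop solution with unbounded $x$ for all sufficiently large $\varepsilon$.

*Proof.* Shift the equilibrium to the origin. Its integrator state is $y_i^*=f_i(x_i^*,0,\dots,0)/(\nu\varepsilon^{n-1})$. Let $\tilde x$ and $\tilde f$ be the deviations of $x$ and $f$, and regard $\hat F$ and $\tilde f$ as inputs to a linear system.

Put $\sigma=s/\varepsilon$. The transfer function from $x_i$ to $z_{i,l}$ is $s^lO_l(\mu\sigma)$, where $O_l(z)=\sum_{k>l}\beta_kz^{n-k}/o(z)$. Hence, for zero initial data,
$$sD(s)\tilde x=-gk_1\hat F+\frac{s\,\varepsilon^{1-n}}{s+\nu}\tilde f,\qquad D(s)=\frac{s\,\sigma^{n-1}}{s+\nu}+\sum_{l=1}^{n-1}k_l\sigma^{l-1}O_l(\mu\sigma).\tag{18}$$

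Let $\operatorname{Re}s\ge-\lambda$, $\mu\le1$, and let $\varepsilon$ be large. Then $|s|\le|s+\nu|$ and $\nu\le2|s+\nu|$. Moreover,
$$|\chi(\sigma)|\ge c(1+|\sigma|)^{n-1},\qquad|O_l(\mu\sigma)-1|\le C\mu|\sigma|,$$
with constants depending only on the two polynomials. It follows that $|D(s)-\chi(\sigma)|\le(C\mu+\nu/\varepsilon)(1+|\sigma|)^{n-1}$. For small $\mu_0$ and large $\varepsilon$, we obtain
$$|D(s)|\ge\tfrac c2(1+|\sigma|)^{n-1},\qquad|1-k_1/D(s)|\le C|\sigma|.\tag{19}$$

(i) Each scalar local loop has characteristic polynomial proportional to $s(s+\nu)D(s)o(\mu\sigma)$. By (19), it has a simple root at zero, and all other roots satisfy $\operatorname{Re}s<-\lambda$. Write $\tilde x=\xi+r$, where $\xi$ is the contribution of the zero mode. Since $D(0)=k_1$, (18) gives $\dot\xi=-g\hat F$.

Put $\phi=\varepsilon^{1-n}\|\tilde f\|_\lambda$. From now on, $C$ may depend on $\chi,o,g,\nu,\omega,\theta,\ell$. By (18), (19) and Parseval's identity,
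$$\|r\|_\lambda\le\frac C\varepsilon\|\hat F\|_\lambda+C\phi+C_0,$$
$$\|x^{(l)}\|_\lambda\le C_2\varepsilon^{l-1}\big(g\|\hat F\|_\lambda+\phi\big)+C_0,\qquad1\le l<n,$$
where $C_2$ depends only on the polynomials. Assumption 3 gives $\|\tilde f\|_\lambda\le\ell\sum_{l=0}^{n-1}\|\tilde x^{(l)}\|_\lambda$. For large $\varepsilon$, these inequalities imply
$$\|r\|_\lambda+\phi\le\frac C\varepsilon\big(\|\xi\|_\lambda+\|\hat F\|_\lambda\big)+C_0.$$

Let $\Delta'=\hat F-F(x^*+\xi)$. Then $|\Delta'|\le|\Delta|+\theta|r|$, and (12) holds with $\Delta'$ in place of $\Delta$. Theorem 1 and the condition on $\alpha$ now give
$$\|\Delta'\|_\lambda\le\Big(\frac12+\frac C\varepsilon\Big)\|\Delta'\|_\lambda+C_0.$$
For large $\varepsilon$, the weighted norms of $\xi$, $\hat F$ and $\tilde f$ are therefore at most $C_0$. The same follows for the stable modes and, by (11), for the estimation errors. Pointwise decay follows as in Theorem 2.

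(ii) Equation (18) replaces the term $sI$ in (15) by $sD(s)I/k_1$. By (19), $D/k_1\to1$ locally uniformly in the right half-plane as $\varepsilon\to\infty$. Hurwitz's theorem preserves the unstable zero of the determinant. ∎

**Remark 3.** The bounds on $\alpha_3$ displayed in the proofs of [1] do not involve the digraph, because the Lyapunov matrix is omitted from one cross term. Theorem 4 confirms that suitable gains exist and supplies their dependence on the network.

## 4. Examples

The following examples are evaluated analytically. Throughout, $\kappa\ge\kappa_0$.

*Example 1: Undirected graphs.* Here $R/N$ is the largest effective resistance, and $\alpha^*\asymp g\kappa\theta R$. With unit weights, $R$ is of order $N^2$ on a path and $N\log N$ on a square grid [13].

Fix $\alpha=1$ and take the largest $g$ allowed by Theorem 2. The guaranteed time constant is then of order $\kappa^2R$. In terms of the algebraic connectivity, $R\le2N/\lambda_2(L)$. On a path, this spectral bound overestimates $R$ by a factor of order $N$.

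*Example 2: Weight-balanced digraphs.* Here $\pi_i=1/N$. With unit weights, applying the Cauchy–Schwarz inequality to (1) along a path gives $R\le2N^2$. Hence $\alpha^*=O(g\kappa\theta N^2)$.

For the directed cycle $a_{i,i+1}=1$, with indices modulo $N$, we have $H_{ij}=(j-i)\bmod N$ and $h=N-1$. The eigenvalues of this circulant matrix include $N/(e^{2\pi\mathrm ik/N}-1)$ for $1\le k<N$. By Lemma 2,
$$\gamma\ge\frac{\|H\|_{\rm tr}}N\ge\sum_{k=1}^{N-1}\frac{N}{2\pi k}\ge\frac{N\ln N}{2\pi}.$$
Thus $\alpha^*\asymp g\kappa\theta N\log N$, and the logarithm in Corollary 1 cannot be removed.

*Example 3: A weight-unbalanced digraph.* Add to the directed cycle the links $a_{i1}=1$ for $2\le i<N$. Each player listens to at most two others. We have $H_{12}=1$ and $H_{1,i+1}=2H_{1i}+1$ for $2\le i<N$, while $H_{i1}=1$ for $i\ne1$. Therefore
$$2^{N-1}-1\le h\le2^{N-1}.$$
Inequality (8) with $\mathcal S=\mathcal V$ gives $\pi_i\ge1/(4h)$. By (1), $(v_i-v_1)^2\le8h\,\mathcal E(v)$, so $R\le32h$. Corollary 1 yields
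$$\alpha^*\asymp g\kappa\theta\,2^N.$$

The Laplacian spectrum does not reveal this growth. Indeed, $L=L_0+I-\mathbf 1\delta_1^T$, where $L_0$ is the triangular Laplacian of a directed path. Passing to the quotient by $\mathbf 1$ shows that all nonzero eigenvalues of $L$ equal 2. The complete graph with weights $2/N$ has the same spectrum, but its critical gain is of order $g\kappa\theta N$.

## 5. Conclusions

For strongly monotone Lipschitz games with condition number above an absolute constant, this paper has shown that hitting times govern the gain required by the leader-following estimator. The exact order has been found for quadratic games on every strongly connected digraph, and for general games on undirected graphs and the two directed networks of Section 4. The bounds carry over to high-order players with Lipschitz dynamics and fast local loops.

For general games on an arbitrary digraph, the two bounds can still differ by a factor of order $\log N$. Whether $\gamma$ is the exact order in that case remains open. The lower bounds concern the estimator (4) with the stated controllers, and do not restrict other communication protocols.
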